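\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\accept}{\textsf{Accept}}
\newcommand{\reject}{\textsf{Reject}}
\DeclareMathOperator{\jumps}{jumps}
\DeclareMathOperator{\runs}{runs}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Poi}{Poi}

\title{Testing histograms and $k$-modal distributions\\ in the streaming model without learning them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, how many samples a one-pass algorithm with $m$ bits of memory needs to test whether a distribution over $[n]$ is a $k$-histogram, and whether it is $k$-modal. The bounds hold for $1\le k\le c_0n$, distance $\eps\le c_0$ and $m\ge C_0\log^3(n/\eps)$, where $c_0,C_0$ are absolute constants. In both cases the answer is the sample complexity with unlimited memory plus the cost of testing uniformity with $m$ bits. Thus the price of limited memory does not grow with $k$, even when the memory is far too small to hold a hypothesis. For constant $\eps$ the trade-off is $\tilde\Theta(n/m+\sqrt{nk})$, and we extend this to piecewise log-concave, piecewise bounded-degree polynomial and other piecewise classes. In contrast, we show that some decomposable properties with $k$ pieces need either $\Omega(k)$ bits or $2^{\Omega(k)}$ samples.
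\end{abstract}

\section{Introduction}

Large data sets are often summarized by a distribution of a simple shape, such as a histogram with $k$ bins or a distribution with $k$ modes. A tester for the shape decides, from independent samples, whether such a summary is justified. The standard testers first learn a partition of the domain and a hypothesis on it. They then check the hypothesis against the samples and against the class.

Roy and Vasudev \cite{RV23} brought this problem to the streaming model, in which the samples arrive one at a time and only $m$ bits can be kept. Here the standard approach meets an obstacle that is absent from uniformity testing: the hypothesis itself occupies $\Omega(k)$ bits. In this work we ask whether a tester has to pay for the description of the shape. For histograms and $k$-modal distributions we show that it does not, and we find the trade-off in all four parameters $n,k,m,\eps$.

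\subsection{Related work}

Batu et al.\ \cite{BKR04} reduced monotonicity testing to uniformity testing on intervals. General testers for shape restrictions were given in \cite{ADK15,CDGR18,FLV19}. For $k$-modal distributions, Canonne et al.\ \cite{CDGR18} prove an upper bound of $\tilde O(\sqrt{nk}/\eps^{7/2})$ and a lower bound of $\Omega(\sqrt n/\eps^2)$. Histogram testing was introduced by Indyk et al.\ \cite{ILR12}. Canonne et al.\ \cite{CDKL22} showed that its sample complexity is $\tilde\Theta(\sqrt n/\eps^2+\sqrt{nk}/\eps+k/\eps^2)$. None of these works restricts the memory.

In the streaming model, Diakonikolas et al.\ \cite{DGKR19} and Canonne and Yang \cite{CY24} test uniformity with $\tilde O(U(n,m,\eps))$ samples, where
\[
U(n,m,\eps)=\frac{\sqrt n}{\eps^2}+\min\Big\{\frac{n}{m\eps^4},\ \frac{n}{\sqrt m\,\eps^2}\Big\}.
\]
A matching lower bound for part of the range of $m$ appears in \cite{DGKR19}. Roy and Vasudev \cite{RV23} state bounds of $O(n\log n/(m\eps^8))$ for monotonicity and $O(nk\log(1/\eps)/(m\eps^9))$ for properties that are decomposable into $k$ intervals. These are for restricted ranges of $m$, and they exclude the space needed to check the learned hypothesis. Both \cite{RV23} and \cite{CY24} ask for better trade-offs or wider ranges for these problems.

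Our proofs use several known ideas. The taut string and its connection with counting modes come from \cite{MG97,DK01,BMSW17}. Our counting procedure combines a telescoping sum, as in multilevel Monte Carlo \cite{Gil08}, with a sampler in the spirit of \cite{AMS99}. For functions, piecewise structure can be tested with a number of label queries independent of the number of pieces \cite{BBBY12,HY18}. The block argument in Section~\ref{sec:general} is related to that of Blum and Hu \cite{BH18}. Our lower bounds build on Paninski's instances \cite{Pan08}, the sample-by-sample information argument of \cite{DGKR19}, and moment matching as used in \cite{WY16,CDKL22}.

\subsection{Our results}

The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(n/\eps)$. There are absolute constants $c_0,C_0>0$ such that the first two results hold for all $1\le k\le c_0n$, $\eps\le c_0$ and $m\ge C_0\log^3(n/\eps)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

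\begin{itemize}
\item The sample complexity of testing $k$-histograms with $m$ bits is
\[
\tilde\Theta\Big(U(n,m,\eps)+\frac{\sqrt{nk}}{\eps}+\frac{k}{\eps^2}\Big).
\]
For constant $\eps$ this is $\tilde\Theta(n/m+\sqrt{nk})$, compared with $nk/m$ in \cite{RV23}. The memory needed to reach the optimal sample size is then $\tilde\Theta(\sqrt{n/k})$, which \emph{decreases} as $k$ grows.

\item The sample complexity of testing $k$-modal distributions with $m$ bits is
\[
\tilde\Theta\Big(U(n,m,\eps)+\frac{\sqrt{nk}}{\eps}+\frac{\min\{n,k/\eps\}}{\eps^2}\Big).
\]
To our knowledge, a tight bound was not known even with unlimited memory.

\item Consider distributions made of $k$ pieces from a fixed family, such as log-concave sequences or polynomials of a fixed degree. For $m\ge\mathrm{poly}(\log n,1/\eps)$ they can be tested with $\tilde O(U(n,m,\eps)+\sqrt{nk}/\eps+k/\eps^{O(1)})$ samples. The first two terms are necessary when $k/n$ and $\eps$ are below a constant (Theorem~\ref{thm:general}).

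\item Decomposability alone does not give such a result. Some subclass of the $k$-histograms needs $\Omega(k)$ bits or $2^{\Omega(k)}$ samples (Theorem~\ref{thm:barrier}).
\end{itemize}

The main tester has two stages. The first certifies that the distribution is close to some step function with not too many pieces, without finding that function. The second deals with the exact value of $k$. It counts non-overlapping witnesses of a rise or a fall, separately for each strength $\tau$. We prove that an additive error of about $\eps/\tau$ in this count is enough (Theorem~\ref{thm:structure}). Weak witnesses are expensive to detect but need only a rough count, while strong witnesses need a precise count but are cheap to detect. The two effects cancel, and the second stage runs in polylogarithmic space.

\section{Notation and Preliminaries}

A tester for a class $\mathcal C$ receives independent samples from a distribution $D$ over $[n]$. With probability at least $2/3$, it must accept if $D\in\mathcal C$ and reject if $d_{TV}(D,\mathcal C)>\eps$. It keeps $m$ bits between consecutive samples and may use fresh random bits. Computation within an update is free. Our lower bounds also allow the update rule to depend on time. When we bound the expected number of samples of a procedure, we stop it at $100$ times that bound, which adds at most $1/100$ to its error.

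For a real sequence $f$ and an interval $I$, let $f(I)=\sum_{i\in I}f(i)$ and $\avg_If=f(I)/|I|$. Let $\|f\|_{\rm int}=\max_I|f(I)|$. An \emph{edge} is a pair $(i,i+1)$, and its sign is the sign of $f(i+1)-f(i)$.

\begin{definition}
List the nonzero signs of the edges of $f$ from left to right. Let $\jumps(f)$ be the length of this list, and let $\runs(f)$ be its number of maximal blocks of equal signs. The class $\mathcal H_k$ of $k$-histograms consists of the distributions with $\jumps\le k-1$. The class $\mathcal M_k$ of $k$-modal distributions consists of those with $\runs\le k+1$.
\end{definition}

These are the classes studied in \cite{CDGR18}. We write $\kappa$ for either of $\jumps$ and $\runs$. Appending one entry to a sequence raises $\kappa$ by $0$ or $1$, and a concatenation satisfies
\begin{equation}\label{eq:concat}
\kappa(f_1)+\kappa(f_2)-1\le\kappa(f_1f_2)\le\kappa(f_1)+\kappa(f_2)+1.
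\end{equation}
If $\|D-g\|_1\le\alpha<1$, then the normalized positive part of $g$ is within total variation distance $\alpha$ of $D$, and its value of $\kappa$ is at most $\kappa(g)$. It therefore suffices to approximate $D$ by real sequences.

Let $N$ be the least power of two with $N\ge n$, and extend $D$ by zero to $[N]$. A \emph{node} is a dyadic subinterval of $[N]$. An internal node $v$ has halves $v_L$ and $v_R$. The tree of nodes has $L=1+\log_2N$ levels. Put $\Lambda=\lceil\log_2(n/\eps)\rceil+2$, so that $L\le\Lambda$. Every interval is the disjoint union of the maximal nodes inside it, and there are at most $2\Lambda$ of these. The letter $C$ denotes a sufficiently large constant, which may change between occurrences.

We use the following standard estimate for the majority of biased coins.

\begin{lemma}[Folklore]\label{lem:majority}
The sign of a sum of $t$ independent $\pm1$ variables of mean $\delta$ has expectation $\mathrm{sgn}(\delta)\cdot\Theta(\min\{1,|\delta|\sqrt t\})$, where $\mathrm{sgn}(0)=0$.
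\end{lemma}

\section{Testing closeness to a step function in the streaming model}\label{sec:step}

In this section we describe the first stage. Fix an accuracy $\eta\in(0,1)$ and an integer $S\ge1/\eta^2$. Put
\[
d=\eta^2S,\qquad K=\min\{S,N\}.
\]
Let $P$ be the equal mixture of $D$ and the uniform distribution on $[N]$. A sample from $P$ costs at most one sample from $D$. For an internal node $v$, let $P_v$ be $P$ conditioned on $v$, and let
\[
w_v=P(v),\qquad \Delta_v=P(v_L)-P(v_R),\qquad \chi_v=|v|\,\|P_v\|_2^2-1 .
\]
Among $\Poi(S)$ samples from $P$, take the number in $v_L$ minus the number in $v_R$. Let $\mu_v$ be the expected sign of this difference. Averaging Lemma~\ref{lem:majority} over the $\Poi(Sw_v)$ number of samples in $v$ gives
\begin{equation}\label{eq:mu}
\mu_v^2=O\big(\min\{1,S\Delta_v^2/w_v\}\big),\quad\text{with a matching lower bound if }Sw_v\ge1 .
\end{equation}
With $\phi(t)=t^2e^{-t}/2$, define the following sums over internal nodes:
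\[
G=\sum_v(1-e^{-Kw_v})\mu_v^2,\qquad
F=\begin{cases}\sum_{v:\,|v|\le2N/K}\phi(Kw_v)\chi_v&\text{if }S<N,\\ 0&\text{otherwise.}\end{cases}
\]
The sum $G$ measures imbalance in nodes that receive many samples. The sum $F$ measures collisions in nodes that receive few.

\begin{lemma}\label{lem:compress}
If $G+F\le3d$, then $D$ is within $\ell_1$ distance $O(\sqrt\Lambda\,\eta)$ of a sequence with $O(d)$ jumps.
\end{lemma}

\begin{proof}
Call a node \emph{heavy} if it is internal and $w_v\ge1/K$. Call the maximal nodes that are not heavy \emph{cells}. There are at most $\Lambda K$ heavy nodes, and hence at most $2\Lambda K$ cells. Let $\bar P$ be obtained by averaging $P$ on each cell.

If $K=N$, every internal node is heavy because $w_v\ge|v|/(2N)$, and so $\bar P=P$. Otherwise $K=S$. Each internal cell then has $|v|\le2Nw_v<2N/K$ and $\phi(Kw_v)\ge(Kw_v)^2/(2e)$. Summing over internal cells and using Cauchy--Schwarz,
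\[
\|P-\bar P\|_1\le\sum w_v\sqrt{\chi_v}\le\sqrt{2\Lambda K\cdot2eF/K^2}=O(\sqrt\Lambda\,\eta).
\]

The Haar expansion of $\bar P$ is $1/N+\sum_{v\text{ heavy}}\Delta_v(\mathbf 1_{v_L}-\mathbf 1_{v_R})/|v|$. By \eqref{eq:mu}, only $O(d)$ heavy nodes have $S\Delta_v^2\ge w_v$. Keep their terms and the constant term. This gives a sequence with $O(d)$ jumps. The discarded terms have total $\ell_1$ norm
\[
\sum|\Delta_v|\le\Big(\sum w_v\Big)^{1/2}\Big(\sum\Delta_v^2/w_v\Big)^{1/2}=O\big(\sqrt{\Lambda d/S}\big)=O(\sqrt\Lambda\,\eta),
\]
again by \eqref{eq:mu}. The lemma follows since $D=2P-1/N$.
\end{proof}

\begin{lemma}\label{lem:null}
Let $k\ge1$. Suppose that $D\in\mathcal H_k$ and $k^*=k$, or that $D\in\mathcal M_k$ and $k^*=\min\{N,k/\eta\}$. If $S\ge C\Lambda^3(\sqrt{Nk}/\eta+k^*/\eta^2)$, then $G+F\le d$.
\end{lemma}

\begin{proof}
Let $\rho_v$ be the sum of $|\ln(P(i+1)/P(i))|$ over the edges inside $v$. The sequence $P$ has at most $k+2$ runs and takes values in $[1/(2N),1]$. So on each level, $\sum_v\rho_v\le V:=(k+2)\ln(2N)$.

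We have $\chi_v\le\min\{|v|,e^{\rho_v}-1\}\le2|v|\rho_v$. Summing over the levels with $|v|\le 2N/S$ gives $F\le8VN/S\le d/2$.

If $D\in\mathcal H_k$, then at most $k\Lambda$ nodes contain a jump of $P$, so $G\le k\Lambda\le d/2$. If $D\in\mathcal M_k$, we use $|\Delta_v|\le w_v\rho_v$, the inequality $\min\{1,x\}\le x^{1/3}$, and H\"older's inequality on each level:
\[
G=O\Big(\sum_vS^{1/3}w_v^{1/3}\rho_v^{2/3}\Big)=O(\Lambda S^{1/3}V^{2/3}).
\]
This is at most $d/2$ when $k^*=k/\eta$. When $k^*=N$, we use $G\le N\le d/2$.
\end{proof}

We estimate $G+F$ by following about $m'$ nodes at a time. Let $p$ be the largest power of two that is at most $\min\{1,m'/K\}$.

\begin{algorithm}[H]
\caption{Step Test}
$Z\gets0$\;
\For{each level of internal nodes, using fresh samples from $P$}{
Mark each node of the level with probability $p$, using a pairwise independent hash function\;
Draw $\Poi(K)$ samples. Open a record for each marked node that is hit, and keep its first three samples. \reject\ if more than $100\Lambda m'$ records are opened\;
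For each recorded $v$: if $S<N$, $|v|\le2N/K$ and $v$ got exactly two samples $x,y$, set $Y_v=|v|\mathbf 1[x=y]-1$. Otherwise set $Y_v=0$\;
Draw two batches of $\Poi(S)$ samples. For each recorded $v$, let $X_v$ be the product, over the two batches, of the sign of the count in $v_L$ minus the count in $v_R$\;
Add $p^{-1}\sum_v(X_v+Y_v)$ to $Z$ and erase the records\;
}
\accept\ if $Z\le2d$, and \reject\ otherwise\;
\end{algorithm}

\begin{theorem}\label{thm:step}
Suppose that $C\Lambda\,U(N,m',\eta)\le S\le\mathrm{poly}(n/\eps)$. Then {\sc Step Test} uses $O(\Lambda S)$ samples and $O(m'\Lambda^2)$ bits. With probability at least $9/10$, it accepts if $G+F\le d$ and rejects if $G+F>3d$.
\end{theorem}

\begin{proof}
\textbf{Space complexity:} The hash function and each record take $O(\Lambda)$ bits. The expected number of records on a level is at most $pK\le m'$. So the limit on records is exceeded on some level with probability at most $1/100$. We analyze the algorithm without this limit.

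\textbf{Correctness:} Define $X_v$ and $Y_v$ for unmarked nodes in the same way, and let both be $0$ if $v$ is not hit by the first batch. Then
\[
\E X_v=(1-e^{-Kw_v})\mu_v^2,\qquad \E X_v^2\le Kw_v .
\]
For the nodes that occur in $F$,
\[
\E Y_v=\phi(Kw_v)\chi_v,\qquad \E Y_v^2\le2|v|\phi(Kw_v)(1+\chi_v).
\]
Hence $\E Z=G+F$. By Poissonization and pairwise independence, the contributions of different nodes are uncorrelated. Using $\phi(t)\le t$ and $K\le N$, we get
\[
\mathrm{Var}\,Z=O\big(p^{-1}(\Lambda K+N+NF/K)\big)=O\big(\Lambda(N+NK/m')(1+F/K)\big).
\]

Write $a=C\Lambda$ for the factor in the hypothesis. From $S\ge a\sqrt N/\eta^2$ we get $N\le d^2/a$. If $S\ge aN/(m'\eta^4)$, then $NK/m'\le NS/m'\le d^2/a$. Otherwise $S\ge aN/(\sqrt{m'}\eta^2)$, and then $NK/m'\le N^2/m'\le d^2/a$. Also $F/K\le F/d$, because $F=0$ unless $K=S$.

For large $C$ it follows that $\mathrm{Var}\,Z\le10^{-4}(d+F)^2$. By Chebyshev's inequality, $|Z-G-F|\le(d+F)/10$ with probability at least $99/100$. This implies both claims.
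\end{proof}

\section{Testing histograms and $k$-modal distributions}

The first stage does not distinguish $k$ pieces from $2k$ pieces. We now show that the distance to the exact class is controlled by counts of local violations, and then that these counts can be estimated in small space.

\subsection{Bounding the distance using witnesses}

\begin{definition}[Witnesses and chains]
Let $A,B$ be nonempty intervals of $[n]$, with $A$ entirely to the left of $B$. The \emph{span} of $(A,B)$ is the smallest interval containing both. Its \emph{strength} in $f$ is
\[
\min\{|A|,|B|\}\cdot(\avg_Bf-\avg_Af).
\]
For $\tau>0$, the pair is a \emph{$\tau$-witness} if its strength is at least $\tau$ in absolute value. Its sign is the sign of its strength. A \emph{chain} is a sequence of witnesses in which each span ends at or before the first point of the next. When $\kappa=\runs$, we also require the signs to alternate. Let $\nu_\tau(f)$ be the greatest length of a chain of $\tau$-witnesses.
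\end{definition}

The span of a witness contains an edge of the same sign, so $\nu_\tau(f)\le\kappa(f)$. Replacing $f$ by $g$ changes the strength of $(A,B)$ by at most
\begin{equation}\label{eq:stable}
|f(A)-g(A)|+|f(B)-g(B)|.
\end{equation}

The next lemma removes the structure that is not supported by witnesses. Its cost depends only on how much is removed, and not on how much remains.

\begin{lemma}\label{lem:simplify}
For every $g\in\mathbb R^n$ and $\tau>0$ there is $g'\in\mathbb R^n$ with
\[
\kappa(g')\le\nu_\tau(g),\qquad \|g-g'\|_{\rm int}\le24\tau,\qquad \|g-g'\|_1\le24\tau\,(\kappa(g)-\kappa(g')).
\]
\end{lemma}

\begin{proof}
\textbf{Jumps.} Partition $[n]$ from left to right, each time taking the longest interval that contains no $\tau$-witness. Every part except the last contains a witness once it is extended by one point. These witnesses form a chain, so there are at most $\nu_\tau(g)+1$ parts.

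Let $I$ be a part and let $y=\avg_Ig$. If $J$ is a proper nonempty prefix of $I$ and $J'=I\setminus J$, then
\[
|g(J)-y|J||=\frac{|J||J'|}{|I|}\,|\avg_Jg-\avg_{J'}g|<\tau .
\]
Hence $|g(J)-y|J||\le2\tau$ for every interval $J\subseteq I$.

Call the maximal intervals on which $g$ is constant its \emph{pieces}. Assign each piece $[a,b]$ to the part containing $\lfloor(a+b)/2\rfloor$. The pieces assigned to one part form an interval, which we call a \emph{group}. Let $g'$ be obtained by averaging $g$ on each group. Then $\jumps(g')\le\nu_\tau(g)$.

Consider a group with at least two pieces, assigned to $I$. Only its first and last pieces can extend outside $I$, and at least half of each lies in $I$. So on each of the two portions outside $I$, the sum of $|g-y|$ is at most $2\tau$. Every interval $J$ in the group therefore has $|g(J)-y|J||\le6\tau$. Applying this also to the whole group gives $|g(J)-g'(J)|\le12\tau$.

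Averaging preserves the sum on each group, and an interval meets at most two groups partially. Hence $\|g-g'\|_{\rm int}\le24\tau$. At most $2(\jumps(g)-\jumps(g'))$ pieces lie in groups with two or more pieces, and each contributes at most $12\tau$ to $\|g-g'\|_1$.

\smallskip
\textbf{Runs.} Let $h$ minimize $\frac12\|g-h\|_2^2+\tau\sum_i|h(i+1)-h(i)|$. This is the taut string estimate. Put $R(i)=\sum_{j\le i}(g(j)-h(j))$. The first-order optimality conditions say that $R(0)=R(n)=0$, that $|R(i)|\le\tau$, and that
\[
R(i)=-\tau\ \text{ if }h(i+1)>h(i),\qquad R(i)=\tau\ \text{ if }h(i+1)<h(i).
\]
Call the maximal intervals on which $h$ is constant \emph{blocks}.

We first show that $\runs(h)\le\nu_\tau(g)$. Suppose $r=\runs(h)\ge1$. The first block, the last block and the blocks at which $h$ changes direction form a sequence $B_0,\dots,B_r$ of alternately low and high blocks. On an interior high block $[a,b]$, we have $R(a-1)=-\tau$ and $R(b)=\tau$. Let $x$ be the first point of the block with $R(x)\ge0$. Then $g-h$ has sum at least $\tau$ on both the prefix $[a,x]$ and the suffix $[x,b]$. In the same way, an interior low block has a prefix and a suffix, sharing one point, with sums at most $-\tau$. On $B_0$ and $B_r$ the sum is $\tau$ if the block is high and $-\tau$ if it is low, and we use the whole block. The suffix of $B_{j-1}$ and the prefix of $B_j$ then form a $\tau$-witness for $g$. These $r$ witnesses form a chain.

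Next suppose $h(i+1)>h(i)$. Then $R$ attains its minimum at $i$. So $g$ has average at most $h(i)$ on every suffix of the block ending at $i$, and average at least $h(i+1)$ on every prefix of the next block. The case of a fall is symmetric. Therefore, if we average $g$ on any set of blocks, every edge between two blocks has the same nonzero sign as in $h$.

For a block $B$, let $e_B\ge0$ be the increase in the number of runs when the sign list of $g|_B$ is inserted at its place in the sign list of $h$. Different insertions are separated by nonzero signs, so their effects add up. Also $e_B\ge\runs(g|_B)-2$. Let $g'$ be obtained by averaging $g$ on exactly the blocks with $e_B\ge1$. Then
\[
\runs(g')=\runs(h),\qquad\runs(g)-\runs(g')=\sum_Be_B .
\]
Since $|R|\le\tau$, every interval $J$ in an averaged block has $|g(J)-g'(J)|\le4\tau$. Thus $\|g-g'\|_{\rm int}\le8\tau$. An averaged block $B$ splits into at most $\runs(g|_B)+1\le4e_B$ intervals, on each of which $g-g'$ does not change sign. It therefore contributes at most $16\tau e_B$ to $\|g-g'\|_1$.
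\end{proof}

\begin{theorem}\label{thm:structure}
Let $f\in\mathbb R^n$, let $q\ge0$ be an integer, and let $\beta>0$. Suppose that $\nu_\tau(f)\le q+\beta/\tau$ for all $\tau>0$. Then $f$ is within $\ell_1$ distance $O(\beta\log n)$ of a sequence with $\kappa\le q$.
\end{theorem}

\begin{proof}
Put $\tau_j=100^j\beta/n$ and $g_0=f$. For $j\ge1$, obtain $g_j$ from $g_{j-1}$ by Lemma~\ref{lem:simplify} with $\tau=\tau_j$. By induction, $\|g_j-f\|_{\rm int}\le25\tau_j=\tau_{j+1}/4$. By \eqref{eq:stable},
\[
\kappa(g_j)\le\nu_{\tau_j}(g_{j-1})\le\nu_{\tau_j/2}(f).
\]
So the excess $\sigma_j=\kappa(g_j)-q$ is at most $2\beta/\tau_j$. This also holds for $j=0$, since $\kappa(f)\le n$.

Let $J$ be the first index with $\sigma_J\le0$. Then $J=O(\log n)$, and we may assume $J\ge1$. For $1\le j<J$ we have $\|g_j-g_{j-1}\|_1\le24\tau_j\sigma_{j-1}=O(\beta)$.

The last step may remove much more than is needed, so we carry out only part of it. Write $g=g_{J-1}$, $g'=g_J$, $\sigma=\sigma_{J-1}\ge1$ and $t=\kappa(g)-\kappa(g')$. If $t<\sigma+4$, then $\|g-g'\|_1\le24\tau_J(\sigma+4)=O(\beta)$ and we are done.

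Otherwise let $\psi(x)=\kappa(g|_{[1,x]})-\kappa(g'|_{[1,x]})$. This function goes from $\psi(0)=0$ to $\psi(n)=t$ in steps of size at most one. So there are $\lfloor t/(\sigma+4)\rfloor$ disjoint intervals $(x,y]$ with $\psi(y)-\psi(x)=\sigma+4$. On one of them, the $\ell_1$ distance between $g$ and $g'$ is at most $48\tau_J(\sigma+4)=O(\beta)$. Replace $g$ by $g'$ on that interval only. By \eqref{eq:concat}, the resulting sequence has $\kappa\le\kappa(g)-\psi(y)+\psi(x)+4=q$.
\end{proof}

\subsection{Counting witnesses in the streaming model}

A \emph{tree pair} is a pair of adjacent disjoint nodes inside $[n]$, possibly of different sizes. It is enough to search among these.

\begin{lemma}\label{lem:tree}
The span of a $\tau$-witness contains a tree pair that is a $\tau/(12\Lambda^2)$-witness of the same sign.
\end{lemma}

\begin{proof}
By symmetry, let $(A,B)$ be a positive witness for $f$. Let $y$ be the midpoint of its two averages. The sum of $y-f$ over $A$ and the sum of $f-y$ over $B$ are both at least $\tau/2$. So there are nodes $u\subseteq A$ and $u'\subseteq B$ on which the corresponding sums are at least $\tau/(4\Lambda)$. With $\ell=\min\{|u|,|u'|\}$, this gives $\avg_{u'}f-\avg_uf\ge\tau/(4\Lambda\ell)$.

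The boundaries of the gap between $u$ and $u'$ are multiples of $\ell$. The gap is therefore a union of at most $2\Lambda$ nodes, each of size at least $\ell$. Going from $u$ to $u'$ through these nodes takes at most $3\Lambda$ steps. In one of them the average rises by at least $\tau/(12\Lambda^2\ell)$.
\end{proof}

The \emph{owner} of a tree pair $(u,u')$ is the smallest node $z$ containing both. Then $u$ is a suffix of $z_L$ and $u'$ is a prefix of $z_R$. So the pairs owned by $z$ involve at most $2\Lambda$ nodes. Their strengths in $D$ are at most $D(z)$ in absolute value.

Fix $\lambda\in(0,1]$. The procedure {\sc Sweep}$(z)$ does nothing at a leaf. At an internal node it does the following, with fresh samples for each estimate.
\begin{enumerate}
\item Using $O(\Lambda/\lambda)$ samples, find $\hat w$ with $|\hat w-D(z)|\le(D(z)+\lambda)/20$. Return if $\hat w<\lambda/4$.
\item Run {\sc Sweep}$(z_L)$.
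\item Using $O(\Lambda\hat w/\lambda^2)$ samples, estimate within $\lambda/8$ the masses of the nodes in the pairs owned by $z$. \emph{Report}, with its sign, each of these pairs whose estimated strength is at least $3\lambda/4$ in absolute value.
\item Run {\sc Sweep}$(z_R)$.
\end{enumerate}
By Bernstein's inequality, each step meets its accuracy except with probability $(\eps/n)^C$. We shall execute only $\mathrm{poly}(n/\eps)$ steps. At a cost of $1/100$ in the error, we may therefore assume that the outcome of each step is drawn conditioned on being accurate.

Under this assumption, every tree pair in the swept node that is a $\lambda$-witness is reported. Every reported pair is a $\lambda/2$-witness of the reported sign. A sweep returns early only at nodes of mass less than $\lambda/2$, inside which nothing could be reported. Hence the reports of different owners are independent, and their laws do not depend on the ancestor at which the sweep began.

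Let $T(v)$ be the greatest length of a chain of reported pairs inside $v$. Put
\[
\delta_v=T(v)-T(v_L)-T(v_R),
\]
with $\delta_v=0$ at leaves.

\begin{lemma}\label{lem:sweep}
We have $|\delta_v|\le1$ and $\sum_v\E\delta_v=\E T([N])$. One sweep computes $\delta_v$ with $\tilde O(1/\lambda+D(v)/\lambda^2)$ samples and $O(\Lambda^3)$ bits, provided that $1/\lambda\le\mathrm{poly}(n/\eps)$.
\end{lemma}

\begin{proof}
At most one member of a chain crosses the middle edge of $v$, so $\delta_v\le1$. Chains in $v_L$ and $v_R$ can be joined after dropping at most one member, so $\delta_v\ge-1$. The sum of the expectations telescopes.

A node $z$ that passes Step 1 has $D(z)\ge\lambda/8$. Its Step 3, together with Step 1 at its children, costs $\tilde O(D(z)/\lambda^2)$ samples. The masses of these nodes sum to at most $\Lambda D(v)$, which gives the sample bound.

A longest chain is found greedily when the pairs are presented in order of their right endpoints. The greedy rule keeps only a length and a last endpoint. For $\kappa=\runs$ we run it once for each initial sign. We run separate copies for $v$, $v_L$ and $v_R$.

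The sweep produces the pairs in order of the edge $(x,x+1)$ at which their two nodes meet, so we pass them through a buffer. On reaching this edge, we release in sorted order the buffered pairs whose right endpoint is at most $x$. At the end we release the rest. The right node of each pair remaining in the buffer contains $x+1$. There are at most $\Lambda$ such nodes, each with at most $\Lambda$ left partners. Thus the buffer takes $O(\Lambda^3)$ bits. The counters and the recursion stack take $O(\Lambda^2)$ bits.
\end{proof}

Sweeping the whole domain would take about $1/\lambda^2$ samples, which is too many. Instead we estimate $\sum_v\E\delta_v$ by sweeping random nodes. The next algorithm chooses all nodes of mass at least $\lambda/2$ with almost the same probability.

\begin{algorithm}[H]
\caption{Witness Test, with parameters $q,d,\beta$}
\For{each power of two $\lambda\in[\beta/(24\Lambda^2d),1]$}{
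$M\gets\lceil C\Lambda/\lambda\rceil$\;
\For{$\lceil C^2\Lambda^6d\lambda/\beta^2\rceil$ independent trials}{
Draw $x$ from $D$, and choose $v$ uniformly among the $L$ nodes containing $x$\;
Choose $t$ uniformly in $\{0,\dots,M-1\}$, and draw $t$ more samples\;
If none of them lies in $v$, sweep $v$ and set $W=LM\delta_v$. Otherwise set $W=0$\;
}
\reject\ if the mean of $W$ over the trials exceeds $q+\beta/\lambda$\;
}
\accept\;
\end{algorithm}

\begin{theorem}\label{thm:witness}
Let $d$ and $1/\beta$ lie between $1$ and $\mathrm{poly}(n/\eps)$. {\sc Witness Test} uses $\tilde O(d/\beta^2)$ samples and $O(\Lambda^3)$ bits. Suppose that $D$ is within $\ell_1$ distance $\beta$ of a sequence with at most $d$ jumps. Then, with probability at least $9/10$, the algorithm accepts if $\kappa(D)\le q$, and rejects if $D$ is at $\ell_1$ distance more than $C\Lambda^3\beta$ from every sequence with $\kappa\le q$.
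\end{theorem}

\begin{proof}
A trial sweeps $v$ with probability
\[
\frac{D(v)}{L}\cdot\frac1M\sum_{t<M}(1-D(v))^t=\frac{1-(1-D(v))^M}{LM}.
\]
Since $\sum_vD(v)=L$, Lemma~\ref{lem:sweep} shows that a trial uses $\tilde O(1/\lambda)$ samples in expectation. This gives the sample bound. The space bound follows from the same lemma.

Let $g$ have at most $d$ jumps and satisfy $\|D-g\|_1\le\beta$. By \eqref{eq:stable}, the span of a $\tau$-witness for $D$ either contains a jump of $g$ or carries at least $\tau$ of the distance $\|D-g\|_1$. This has two consequences. First, each point lies in at most two spans of a chain, so
\begin{equation}\label{eq:weak}
\nu_\tau(D)\le d+2\beta/\tau .
\end{equation}
Second, on each level at most $d+2\beta/\lambda=O(\Lambda^2d)$ nodes contain a $\lambda/2$-witness. Only these nodes can have $\delta_v\ne0$, and they have mass at least $\lambda/2$. Therefore
\[
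|\E W-\E T([N])|\le Ne^{-\lambda M/2}\le\beta/2,\qquad \E W^2\le LM\cdot O(\Lambda^3d)=O(C\Lambda^5d/\lambda).
\]
There are $O(\Lambda)$ values of $\lambda$. By Chebyshev's inequality, with probability at least $99/100$ every empirical mean is within $\beta/\lambda$ of the corresponding $\E T([N])$. Assume that this happens.

\textbf{Completeness:} If $\kappa(D)\le q$, then $T([N])\le\nu_{\lambda/2}(D)\le q$ always. So the algorithm accepts.

\textbf{Soundness:} Suppose that the algorithm accepts. For $\tau\in[\beta/d,1]$, take the power of two $\lambda$ in $(\tau/(24\Lambda^2),\tau/(12\Lambda^2)]$. By Lemma~\ref{lem:tree}, $T([N])\ge\nu_\tau(D)$ always. Hence
\[
\nu_\tau(D)\le q+2\beta/\lambda\le q+48\Lambda^2\beta/\tau .
\]
The final bound also holds for $\tau<\beta/d$ by \eqref{eq:weak}, and for $\tau>1$ because then $\nu_\tau(D)=0$. By Theorem~\ref{thm:structure}, $D$ is within $O(\Lambda^3\beta)$ of a sequence with $\kappa\le q$.
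\end{proof}

\subsection{The streaming tester}

\begin{theorem}\label{thm:upper}
Let $1\le k\le n$, $0<\eps<1$ and $m\ge C\Lambda^3$. With $m$ bits of memory, $\mathcal H_k$ can be tested with
\[
\tilde O\big(U(n,m,\eps)+\sqrt{nk}/\eps+k/\eps^2\big)
\]
samples, and $\mathcal M_k$ can be tested with
\[
\tilde O\big(U(n,m,\eps)+\sqrt{nk}/\eps+\min\{n,k/\eps\}/\eps^2\big)
\]
samples.
\end{theorem}

\begin{proof}
Put $\eta=\eps/(C\Lambda^4)$ and $m'=\lfloor m/(C\Lambda^2)\rfloor$. With $k^*$ as in Lemma~\ref{lem:null}, put
\[
S=\big\lceil C\Lambda^3\big(U(N,m',\eta)+\sqrt{Nk}/\eta+k^*/\eta^2\big)\big\rceil .
\]
Run {\sc Step Test}. Then run {\sc Witness Test} with the number of jumps $\Theta(\eta^2S)$ and the distance $\beta=\Theta(\sqrt\Lambda\,\eta)$ given by Lemma~\ref{lem:compress}. Use $(\kappa,q)=(\jumps,k-1)$ for $\mathcal H_k$ and $(\kappa,q)=(\runs,k+1)$ for $\mathcal M_k$. Accept if both tests accept. Each test uses $\tilde O(S)$ samples and at most $m$ bits.

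\textbf{Completeness:} If $D$ is in the class, then $G+F\le\eta^2S$ by Lemma~\ref{lem:null}. By Lemma~\ref{lem:compress}, the hypothesis of Theorem~\ref{thm:witness} holds. Both tests accept with probability at least $4/5$.

\textbf{Soundness:} Let $D$ be $\eps$-far from the class. If $G+F>3\eta^2S$, the first test rejects with probability at least $9/10$. Otherwise the hypothesis of Theorem~\ref{thm:witness} holds. By the choice of $\eta$, the distance $O(\Lambda^3\beta)$ in that theorem is less than $\eps$. So the second test rejects with probability at least $9/10$.
\end{proof}

\subsection{Lower bounds}

For $\mathcal H_k$, the terms below that involve $k$ are due to \cite{CDKL22}. We give a proof in the same spirit that also covers larger classes.

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that the following holds for $1\le k\le c_0n$, $\eps\le c_0$ and $m\ge1$. If $\mathcal H_k\subseteq\mathcal C\subseteq\mathcal M_{\lfloor c_0n\rfloor}$, then testing $\mathcal C$ with $m$ bits requires
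\[
\tilde\Omega\big(U(n,m,\eps)+\sqrt{nk}/\eps+k/\eps^2\big)
\]
samples. Testing $\mathcal M_k$ also requires $\tilde\Omega(\min\{n,k/\eps\}/\eps^2)$ samples.
\end{theorem}

We first prove two lemmas for the moment matching. The first is a standard comparison of Poisson mixtures.

\begin{lemma}\label{lem:poisson}
Let $a>0$, and let $X,Y\ge0$ take values in $[a-\sqrt a,a+\sqrt a]$. If their first $J$ moments agree, then $d_{TV}(\Poi(X),\Poi(Y))\le2/\sqrt{(J+1)!}$.
\end{lemma}

\begin{proof}
In $L^2(\Poi(a))$, the densities of $\Poi(x)$ and $\Poi(y)$ have inner product $\exp((x-a)(y-a)/a)$. So the squared distance between the densities of the two mixtures is
\[
\sum_j\frac{(\E(X-a)^j-\E(Y-a)^j)^2}{a^jj!}\le4\sum_{j>J}\frac1{j!}\le\frac8{(J+1)!}.
\]
The total variation distance is at most half the square root of this.
\end{proof}

\begin{lemma}\label{lem:priors}
For $A\ge14$ and an integer $J\ge1$, there are random variables $X\in[0,AJ^2]$ and $Y\in[-1,AJ^2]$ whose first $J$ moments agree, such that $\Pr[X\ne0]\le3/A^2$, $\Pr[Y=1]\ge0.4$, $\Pr[Y=-1]\ge0.4$ and $\E\max\{Y,0\}\le2$.
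\end{lemma}

\begin{proof}
Let $z_j=Aj^2$, $Q(x)=\prod_{j=1}^J(1-x/z_j)$ and $\Pi(x)=x(x^2-1)Q(x)$. Give each root $x$ of $\Pi$ the weight $1/\Pi'(x)$. By Lagrange interpolation, this signed measure annihilates all polynomials of degree at most $J+1$.

The weight at $0$ is $-1$. The weights at $\pm1$ are $1/(2Q(\pm1))\ge0.44$. Moreover,
\[
|z_iQ'(z_i)|=\prod_{j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac{(J-i)!\,(J+i)!}{2\,(J!)^2}\ge\frac12 .
\]
So the weight at $z_i$ is at most $2/(z_i^2-1)$ in absolute value. These bounds sum to at most $3/A^2$.

Let $X$ and $Y$ have the normalized negative and positive parts of the measure as their laws. The common normalizing constant lies in $[1,1+3/A^2]$, which gives the bounds on probabilities. Finally, $\E\max\{Y,0\}\le1+\E Y=1+\E X\le1+\sum_i2z_i/(z_i^2-1)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\gamma=C\eps$. We take $c_0$ so small that $\gamma\le1/2$ and that $n\ge1/c_0$ is large. To show that instances are far from the class, we use the fact that an $r$-modal sequence is non-monotone on at most $r$ intervals of any disjoint family.

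\smallskip
\textbf{The term $U(n,m,\eps)$.} Split the domain into $\ell=\lfloor n/2\rfloor$ consecutive pairs. If $n$ is odd, the last point has mass $1/n$ in all instances and can be ignored. For uniformly random $z\in\{\pm1\}^\ell$, give pair $i$ the masses $(1+\gamma z_i)/n$ and $(1-\gamma z_i)/n$. Any two consecutive pairs contain both a rise and a fall of $2\gamma/n$. So each of these distributions is $\eps$-far from $\mathcal C$, while the uniform distribution is in $\mathcal C$. Distinguishing the two cases takes $\Omega(\sqrt n/\eps^2)$ samples \cite{Pan08}.

View a sample as a uniform index $i$ together with a sign. The sign has mean $\gamma z_i$ in the perturbed case and $0$ in the uniform case. Let $M_t$ be the memory after $t$ of the $s$ samples. Consider the Kullback--Leibler divergence of its law in the perturbed case from its law in the uniform case. By data processing and the chain rule, the next sample increases this divergence by at most
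\begin{equation}\label{eq:increment}
\frac{\gamma^2}{\ell}\,\E\big\|\E[z\mid M_t]\big\|_2^2,
\end{equation}
where the expectations are in the perturbed case.

By Jensen's inequality, conditioning also on the first $t$ indices can only increase \eqref{eq:increment}. Fix these indices. Let $n_i$ be the number of samples in pair $i$, and let $\Sigma_i$ be the sum of their signs. The posterior mean of $z_i$ given all $t$ samples is $\hat z_i=\tanh(\Sigma_i\operatorname{artanh}\gamma)$. These variables are independent and symmetric, and $\E[z\mid M_t]=\E[\hat z\mid M_t]$.

Each $\hat z_i$ is subgaussian with variance proxy $O(\gamma^2n_i)$. If $\gamma^2n_i\ge1$, this follows from $|\hat z_i|\le1$. Otherwise it follows from symmetry, the bound $|\hat z_i|\le2\gamma|\Sigma_i|$, and
\[
\E e^{\theta\Sigma_i}\le\cosh(\theta\gamma n_i)\,e^{\theta^2n_i/2}\le e^{\theta^2n_i}.
\]
Let $\sigma^2=O(\gamma^2\max_in_i)$ be a common variance proxy. For a memory state $\omega$ of probability $\pi$ and any vector $\theta$, Jensen's inequality gives
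\[
\langle\theta,\E[\hat z\mid M_t=\omega]\rangle\le\ln(1/\pi)+\sigma^2\|\theta\|_2^2/2 .
\]
Optimizing over $\theta$ gives $\|\E[\hat z\mid M_t=\omega]\|_2^2\le2\sigma^2\ln(1/\pi)$. The average of this over $\omega$ is at most $2\sigma^2m$.

Since $\E\max_in_i=O(s/n+\log n)$, the final divergence is $O\big(s\gamma^4m(s/n+\log n)/n\big)$. For a correct tester it is $\Omega(1)$. Hence $s=\tilde\Omega(\min\{n/(m\eps^4),n/(\sqrt m\eps^2)\})$.

\smallskip
In the remaining two parts we construct random vectors $f\ge0$ with $\|f\|_1\ge1/2$, and set $D=f/\|f\|_1$. For large $s$, independent counts $\Poi(sf(i))$ supply at least $s/4$ samples from $D$ with probability $0.99$. It therefore suffices to show that the laws of the counts in the two cases are within total variation distance $0.01$. We use Lemma~\ref{lem:priors} with $J=\Lambda$, so that $2n/\sqrt{(J+1)!}\le0.01$. We write $H=\gamma AJ^2$.

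\smallskip
\textbf{The terms $\sqrt{nk}/\eps$ and $k/\eps^2$.} Take $A=\sqrt{200n/k}$ and $f(i)=(1+\gamma\xi_i)/n$. The $\xi_i$ are independent copies of $X$ in one case and of $Y$ in the other.

In the first case, by Markov's inequality, fewer than $k/2$ of the $\xi_i$ are nonzero with probability at least $0.97$. Then $D\in\mathcal H_k$. In the second case, $\|f\|_1\le21$ with probability at least $0.95$. With probability at least $0.99$, at least $n/100$ of the $\lfloor n/3\rfloor$ consecutive disjoint triples have $\xi$-values $(1,-1,1)$. Each such triple of $f$ is at distance at least $2\gamma/n$ from monotone. When both events hold, $D$ is $\eps$-far from $\mathcal C$.

The Poisson means lie within $sH/n$ of $s/n$. If $H<1$, Lemma~\ref{lem:poisson} applies with $a=s/n$ for all $s\le n/H^2$. If $H\ge1$, it applies with $a=1$ for all $s\le n/H$. The lower bound is therefore $\Omega(\max\{n/H,n/H^2\})=\tilde\Omega(\sqrt{nk}/\eps+k/\eps^2)$.

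\smallskip
\textbf{The additional term for $\mathcal M_k$.} Take $A=14$. If $H>10^{-3}$, then $1/\eps=O(\Lambda^2)$ and the previous bound suffices. Otherwise put $\ell=\lfloor1/H\rfloor$ and $r=\min\{\lfloor n/3\rfloor,\ell\lceil k/2\rceil\}$, so that $r\ge500k$.

Take $3r$ consecutive intervals of length $\lfloor n/(3r)\rfloor$ at the start of $[n]$. Let $f$ be constant on each of them and zero after them. For $0\le j<r$, give the $j$th triple of intervals the masses
\[
\frac{y_j}{3r},\qquad\frac{y_j+\gamma\xi_j}{3r},\qquad\frac{y_j+H}{3r},\qquad\text{where }y_j=1+H\cdot(j\bmod\ell).
\]
Then $1/2\le\|f\|_1\le2$.

If the $\xi_j$ are copies of $X$, then $f$ consists of at most $\lceil k/2\rceil$ non-decreasing stretches followed by zeros. So $D\in\mathcal M_k$. If they are copies of $Y$, then with probability at least $0.99$ at least $0.3r$ of them equal $-1$. Each such triple is at distance at least $\gamma/(3r)$ from monotone. So $D$ is $\eps$-far from $\mathcal M_k$.

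The counts of the $3r$ intervals are sufficient statistics. Only the middle interval of each triple has different laws in the two cases. Lemma~\ref{lem:poisson} applies to it with $a=sy_j/(3r)$ for all $s\le3r/H^2$. This gives the bound $\Omega(r/H^2)=\tilde\Omega(\min\{n,k/\eps\}/\eps^2)$.
\end{proof}

\section{Testing piecewise and decomposable properties in the streaming model}\label{sec:general}

With $\mathrm{poly}(\log n,1/\eps)$ bits, the $k$-modal tester extends to many other classes.

\begin{definition}
A \emph{shape} is a family $\mathcal F$ of finite nonnegative sequences with the following properties. It contains all nonnegative constant sequences. It is closed under positive scaling and under taking contiguous subsequences. Its members have at most $t$ runs, for some constant $t$. The class $\mathcal P_k(\mathcal F)$ consists of the distributions that are concatenations of at most $k$ members of $\mathcal F$.
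\end{definition}

Nonnegative log-concave sequences with interval support form a shape. So do nonnegative convex sequences, concave sequences, and polynomials of a fixed degree. By \eqref{eq:concat}, $\mathcal H_k\subseteq\mathcal P_k(\mathcal F)\subseteq\mathcal M_{k(t+1)}$.

We use two known results. First, a monotone distribution on at most $n$ points is within $\ell_1$ distance $\eta$ of an $O(\log n/\eta)$-histogram \cite{Bir87}. Second, suppose a distribution is within $\ell_1$ distance $\alpha$ of a $j$-histogram. Then, from $O((j+\log(1/\delta))/\eta^2)$ samples, the minimum distance estimate approximates it within $3\alpha+\eta$ with probability $1-\delta$ \cite{DL01}.

\begin{theorem}\label{thm:general}
For every shape $\mathcal F$ there is a constant $C$ such that, for $1\le k\le n$ and $m\ge(\Lambda/\eps)^C$, the class $\mathcal P_k(\mathcal F)$ can be tested with $m$ bits and
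\[
\tilde O\big(U(n,m,\eps)+\sqrt{nk}/\eps+k/\eps^C\big)
\]
samples. If $k(t+1)\le c_0n$ and $\eps\le c_0$, then $\tilde\Omega(U(n,m,\eps)+\sqrt{nk}/\eps)$ samples are necessary.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, let $\eta$ be a small constant times $\eps$. First run the tester for $\mathcal M_{\min\{n,k(t+1)\}}$ with distance $\eta$, amplified to error $1/100$. We may then assume that $D$ is $\eta$-close to that class. By \cite{Bir87}, there is a histogram $g$ with $j=O(k\Lambda/\eta)$ pieces and $\|D-g\|_1=O(\eta)$. If $k\le4\Lambda/\eta^2$, we can learn $D$ within $O(\eta)$ in the available memory and decide directly. So assume $k>4\Lambda/\eta^2$.

Put $\theta_0=2\Lambda/(\eta k)$, and choose $\theta$ uniformly in $[\theta_0,2\theta_0]$, to $O(\Lambda)$ bits of precision. Note that $\theta\le\eta$. The \emph{blocks} are the maximal nodes that are leaves or have $D$-mass at most $\theta$, intersected with $[n]$. There are at most $1+\Lambda/\theta_0\le\eta k$ blocks. They are not stored.

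For a block $B$, let $e_B(i)$ be the $\ell_1$ distance from $D|_B$ to the concatenations of at most $i+1$ members of $\mathcal F$. For $\mu\ge0$, put
\[
\Psi_\mu(B)=\min_{i\ge0}\big(e_B(i)+\mu i\big)\le D(B),\qquad\Psi_\mu=\sum_B\Psi_\mu(B).
\]
We show below how to estimate $\Psi_\mu$ within $C_1\eta$, for a constant $C_1$, at all multiples $\mu$ of $\eta/k$ in $[0,2/k]$. The tester accepts if every estimate is at most $\mu k+C_1\eta$.

\textbf{Completeness:} If $D\in\mathcal P_k(\mathcal F)$, its own breakpoints show that $\Psi_\mu\le\mu k$ for all $\mu$.

\textbf{Soundness:} Suppose that the tester accepts. Since $\Psi_\mu$ is non-decreasing in $\mu$ and at most $1$, we have $\Psi_\mu-\mu k\le O(\eta)$ for every $\mu\ge0$. By linear programming duality, there are random choices $i_B$ with $\sum_B\E i_B\le k$ and $\sum_B\E e_B(i_B)=O(\eta)$. The program has one constraint for each block and one more. So in a basic optimal solution, at most one $i_B$ is random. Use a single constant piece on that block, at cost at most $\theta\le\eta$.

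We obtain a concatenation of at most $k+\eta k$ members of $\mathcal F$ at distance $O(\eta)$ from $D$. If it has more than $k$ pieces, pair up consecutive pieces. Replace each of the $\lceil\eta k\rceil$ lightest pairs by one zero piece, at total cost $O(\eta)$. After normalizing, we see that $D$ is $\eps$-close to $\mathcal P_k(\mathcal F)$.

\textbf{Estimation and space complexity:} Let $B(x)$ be the block containing $x$. Then $\Psi_\mu$ is the mean, for $x\sim D$, of the ratio $\Psi_\mu(B(x))/D(B(x))\in[0,1]$. We make $R=O(\eta^{-2}\log(1/\eta))$ trials.

In each trial, draw $x$ and estimate the masses of the nodes containing it within $\zeta/k$, where $\zeta=\eta^2/(1000R)$. The points $x$ are independent of $\theta$. So with probability at least $0.99$, none of the at most $R\Lambda$ true masses is within $\zeta/k$ of $\theta$, and every $B=B(x)$ is identified correctly. If $B$ is a single point or its estimated mass is below $\eta/k$, use the value $0$. Otherwise learn the conditional distribution $D_B$ as a $j'$-histogram, where $j'=\lceil2\theta_0j/\eta\rceil=\mathrm{poly}(\Lambda/\eta)$. Then compute the ratio for every $\mu$ from the estimates of $D_B$ and $D(B)$. Give these estimates a total failure probability of at most $\eta/(100R)$ per trial.

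It remains to bound the bias. Blocks of mass at most $2\eta/k$ have total mass $O(\eta)$. Blocks containing at least $j'$ jumps of $g$ have total mass at most $2\theta_0j/j'\le\eta$. On every other block, $D_B$ is within $2\|(D-g)|_B\|_1/D(B)$ of a $j'$-histogram, and this quantity has mean $O(\eta)$. The ratio is $1$-Lipschitz in $D_B$ for the $\ell_1$ norm. It changes by $O(\eta)$ when $D(B)$ is changed by a factor $1\pm\eta$. So, with the blocks identified correctly, the bias is $O(\eta)$. Hoeffding's inequality and a union bound over $\mu$ give the required accuracy.

The trials use $k\cdot\mathrm{poly}(\Lambda/\eta)$ samples and $\mathrm{poly}(\Lambda/\eta)$ bits.
\end{proof}

A class is \emph{$(\gamma,k)$-decomposable} \cite{CDGR18} if each member has a partition into at most $k$ intervals, each of which has mass at most $\gamma/k$ or has all its probabilities within a factor $1+\gamma$. A counting argument shows that this condition is too weak to give a tester with small memory. In particular, the bound of \cite{RV23} for decomposable properties cannot hold in general once all storage is charged.

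\begin{theorem}\label{thm:barrier}
There is a constant $c>0$ such that the following holds for every large even $k$ and every multiple $n$ of $k$. There is a class $\mathcal C\subseteq\mathcal H_k$, which is $(\gamma,k)$-decomposable for all $\gamma>0$, such that every tester for $\mathcal C$ with $\eps=1/10$ and $m\le ck$ uses at least $2^{ck}$ samples.
\end{theorem}

\begin{proof}
Split $[n]$ into $k$ equal bins. By the Gilbert--Varshamov bound, for some constant $\alpha>0$ there are at least $2^{\alpha k}$ distributions, each uniform on $k/2$ of the bins, at pairwise distance more than $1/10$. Every subfamily of them is a decomposable class.

On these inputs, a tester with $s$ samples is described by $O(sk4^m)$ probabilities. They give its transitions at each time for each bin, and its output rule. Round each one to a multiple of $1/(100(s+1)2^m)$. Two testers with the same rounded description have acceptance probabilities within $1/10$ of each other on every such input. So they cannot test different subfamilies.

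A rounded description has $O(sk4^m(m+\log s))$ bits. For small $c$, $m\le ck$ and $s<2^{ck}$, this is less than $2^{\alpha k}-1$. Hence some nonempty subfamily has no such tester.
\end{proof}

\section{Conclusion}

For histograms and $k$-modal distributions, in the ranges stated above and up to polylogarithmic factors, limited memory adds the cost of streaming uniformity testing and nothing more. We have not optimized the logarithmic factors, and our testers need about $\log^3(n/\eps)$ bits. For general piecewise classes, our bounds match when $\eps$ is a small constant or $k\le\eps^{O(1)}n$. It remains open to find the right dependence on $\eps$ for classes such as piecewise log-concave distributions, and to decide whether they can be tested optimally with memory polylogarithmic in $n/\eps$.

\end{document}
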